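\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
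\newcommand{\sX}{\mathsf{X}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\mmse}{mmse}

\title{The exact cost of Gaussian conditioning for non-Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian conditioning splits a matrix into a component determined by left and right matrix--vector products and an orthogonal remainder. Among matrices with independent entries, only the Gaussian ones make these components independent for every choice of vectors. We compute their mutual information for a general entry law. For delocalized deterministic constraints, the information per observed dimension converges to half the logarithm of the Fisher information of the entry law, and no constraints give more. For uniformly random constraints of proportional rank, we prove a scalar variational formula for the entropy of each component. This requires only finite variance and finite entropy. The same proof gives the replica-symmetric formula for Kronecker compressed sensing with two Haar factors, for every prior of finite variance and every signal-to-noise ratio, including regimes with first-order phase transitions. This design is not rotationally invariant, and its natural order parameter is a matrix of growing dimension. The proof combines a dimension-free reverse Blachman--Stam inequality with a comparison between random subspaces and products of parity checks. It does not use overlap concentration.
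\end{abstract}

\section{Introduction}\label{sec:intro}

For a matrix $\bA\in\R^{n\times N}$ and constraint matrices $\bM\in\R^{n\times t}$ and $\bQ\in\R^{N\times t'}$, consider the orthogonal decomposition
\begin{equation}\label{eq:split}
\bA=\Pi^\perp(\bA)+\Pi(\bA),\qquad \Pi(\bA)=\mathbf P_{\bM}^\perp\,\bA\,\mathbf P_{\bQ}^\perp .
\end{equation}
Here $\mathbf P_{\bM}^\perp$ and $\mathbf P_{\bQ}^\perp$ project onto the orthogonal complements of the column spaces. Observing $\Pi^\perp(\bA)$ is equivalent to observing $\bA^*\bM$ and $\bA\bQ$. If the entries are independent and identically distributed (i.i.d.) Gaussians, then $\Pi(\bA)$ can be replaced by $\Pi(\bA')$ for an independent copy $\bA'$. This replacement underlies the analysis of approximate message passing (AMP) by Bolthausen \cite{Bol} and by Bayati and Montanari \cite{BM}.

Dwivedi and Kim \cite[Theorem~2.12]{DK} show that the replacement fails for some rank-one pair whenever the entries are independent, standardized, and not all Gaussian. Their proof applies the Kac--Bernstein theorem to a pair supported on two rows and one column. It does not measure the failure. In particular, it leaves room for a central limit effect to restore independence when the constraint vectors are spread over many coordinates. We ask how dependent the two components are. The natural measure is
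\begin{equation}\label{eq:cost}
\cI(\bM,\bQ):=I\bigl(\Pi(\bA);\Pi^\perp(\bA)\bigr).
\end{equation}
This mutual information equals the relative entropy of the law of $\bA$ with respect to the law of $\Pi^\perp(\bA)+\Pi(\bA')$.

This paper computes \eqref{eq:cost} for i.i.d.\ entries in two regimes. For delocalized constraints, each observed dimension contributes $\frac12\log J$, where $J$ is the Fisher information of the standardized entry law (Theorem~\ref{thm:low}). This is also an upper bound for every pair, so delocalization asymptotically maximizes the dependence. For random constraints of proportional rank, $\cI/(nN)$ converges to an explicit scalar variational formula (Theorem~\ref{thm:main}). The proof also determines the mutual information between an i.i.d.\ matrix and a noisy two-sided compression of it (Theorem~\ref{thm:sensing}). This is the Kronecker sensing model of Duarte and Baraniuk \cite{DB} with Haar factors.

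Earlier quantitative results on Gaussian characterizations, such as \cite{MK}, bound the distance to a Gaussian law in fixed dimension. For the single direction of a sample mean, the constant $\frac12\log J$ is suggested by the efficiency of the Pitman estimator \cite{PS} and the entropic central limit theorem \cite{Barron}. Theorem~\ref{thm:low} allows the number of directions to grow.

Formulas of the type in Theorem~\ref{thm:sensing} were predicted for rotationally invariant designs in \cite{TUK,TCVS}. Reeves and Pfister \cite{RP} and Barbier et al.\ \cite{BKMMZ} prove the replica formula for designs with i.i.d.\ Gaussian entries. Barbier, Macris, Maillard, and Krzakala \cite{BMMK} treat certain products with a Gaussian factor. Li, Fan, Sen, and Wu \cite{LFSW} treat rotationally invariant designs at high temperature, and they ask whether the mutual information is universal over other generic designs. Such universality is known for first-order algorithms and convex estimators \cite{DSL}, which need not locate a first-order transition. A Kronecker design is not rotationally invariant. It acts on $nN$ variables and has only $O(n^2+N^2)$ random parameters. Interpolation in one factor produces an order parameter that is a matrix whose size is the other dimension. Related models with matrix order parameters have been solved when that size is fixed \cite{Aubin} or grows slowly \cite{BKR}. Here the two dimensions may grow at arbitrary relative rates.

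The proof transfers the problem to a tensor product of parity checks, where Schur's lemma forces the order parameter to be scalar. The transfer rests on two estimates that are uniform in the dimension of the order parameter, Lemmas~\ref{lem:reverse} and~\ref{lem:mixing}. Several ideas come from earlier work. The comparison with independent blocks follows Guerra and Toninelli \cite{GT}. Second differences of entropy control dependence in \cite{RP}. The path in Lemma~\ref{lem:scalar}(b) is a discrete adaptive interpolation \cite{BMa}. Symmetry is used in place of randomness in the coding theorem of \cite{KKMPSU}.

Section~\ref{sec:setting} states the results. Section~\ref{sec:spread} proves the reverse inequality and Theorem~\ref{thm:low}. Section~\ref{sec:scalar} solves the parity-check model, and Section~\ref{sec:comparison} compares it with random subspaces. Section~\ref{sec:assembly} proves Theorems~\ref{thm:main} and~\ref{thm:sensing}. Section~\ref{sec:scope} gives examples and limitations.

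\section{Setup and Main Results}\label{sec:setting}

\subsection{Notation}

Logarithms are natural, and $^*$ denotes the transpose. The letter $Z$ denotes a standard Gaussian element of the relevant Euclidean space, independent of all other variables. We identify a subspace $P$ with its orthogonal projector. We write $X_P$ for the projection of a vector and $K_P$ for the compression of a symmetric operator to $P$. We identify $\R^{n\times N}$ with $\R^n\otimes\R^N$.

For a random vector $X$ in dimension $p$, let $h(X)$ be its differential entropy \emph{minus} $\frac p2\log(2\pi e)$, so that $h(Z)=0$. Let $D(X)$ be the relative entropy of $X$ with respect to $Z$. If $X$ is centered with identity covariance, then $D(X)=-h(X)$. The Fisher matrix $\bJ(X\mid\Theta)$ is $\E\rho\rho^*$, where $\rho=-\nabla_x\log f(X\mid\Theta)$ is the score of the conditional density.

A random subspace is \emph{uniform} if its dimension is fixed and its law is rotation invariant. Entropies and informations are always computed for fixed subspaces. An expectation in front of them averages over the subspaces.

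\subsection{The model and the assumptions}

\begin{assumption}[Entries]\label{ass:entries}
$\bA=\bU/\sqrt n$, where the entries of $\bU$ are independent copies of a variable $U$ with law $\mu$, mean zero, and variance one.
\end{assumption}

Let $E\subset\R^n$ and $E'\subset\R^N$ be the orthogonal complements of the column spaces of $\bM$ and $\bQ$. Then $\Pi$ projects onto $E\otimes E'$.

\begin{assumption}[Random constraints]\label{ass:random}
The subspaces $E$ and $E'$ are uniform and independent of each other and of $\bU$. Both $n$ and $N$ tend to infinity, and
\[
\frac{\dim E}{n}\to\alpha\in(0,1],\qquad \frac{\dim E'}{N}\to\beta\in(0,1],\qquad \delta:=\alpha\beta<1 .
\]
\end{assumption}

Let $J\in[1,\infty]$ be the Fisher information of $\mu$. It equals one only for the Gaussian law. For $0\le\tau\le1$ and $0<\delta<1$, define
\begin{equation}\label{eq:D}
D_\mu(\tau):=D\bigl(\sqrt\tau\,U+\sqrt{1-\tau}\,Z\bigr),\qquad
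\cD_\mu(\delta):=\sup_{0<\tau<1}\Bigl\{D_\mu(\tau)-\tfrac12\kl(\delta\|\tau)\Bigr\},
\end{equation}
where $\kl(\delta\|\tau)=\delta\log\frac\delta\tau+(1-\delta)\log\frac{1-\delta}{1-\tau}$.

\subsection{Preliminaries}\label{sec:toolbox}

The first lemma collects standard facts. Parts (a) and (b) are the maximum-entropy bound, Stam's inequality, de Bruijn's identity, and the I-MMSE identity \cite{Stam,DCT,GSV,PV}. Part (c) is the entropy form of the geometric Brascamp--Lieb inequality \cite{CCE}.

\begin{lemma}[Standard entropy estimates]\label{lem:standard}
Let $X$ have finite second moment, and let $h(X\mid\Theta)$ be finite.
\begin{enumerate}
\item[\textup{(a)}] $h(X\mid\Theta)\le\frac12\log\det\E\Cov(X\mid\Theta)$. If $\bJ(X\mid\Theta)$ is finite, then $h(X\mid\Theta)\ge-\frac12\log\det\bJ(X\mid\Theta)$.
\item[\textup{(b)}] On $\Gamma\succ0$, the functions $h(X+\Gamma^{1/2}Z\mid\Theta)$ and $I(X;\Gamma^{1/2}X+Z\mid\Theta)$ have gradients $\frac12\bJ(X+\Gamma^{1/2}Z\mid\Theta)$ and $\frac12\E\Cov(X\mid\Theta,\Gamma^{1/2}X+Z)$. These gradients are continuous and nonincreasing in the positive-semidefinite order. Both functions are continuous at $\Gamma=0$.
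\item[\textup{(c)}] If $\sum_ic_iP_i=\Id$ with $c_i\ge0$, then $h(X\mid\Theta)\le\sum_ic_i\,h(X_{P_i}\mid\Theta)$.
\end{enumerate}
\end{lemma}

The next lemma is a version of the Zamir--Feder inequality \cite{ZF} for dependent vectors. Its proof, in Appendix~\ref{app:toolbox}, follows Lieb's derivation of the entropy power inequality from Young's inequality \cite{Lieb} and stops before the limit.

\begin{lemma}[Projections of weakly dependent vectors]\label{lem:ZF}
Let $z=(z_1,\dots,z_L)\in\R^p\otimes\R^L$ have finite second moment and finite entropy given $\cF$. Let the projector onto $S\subset\R^L$ have all diagonal entries equal to $\omega$, and let $z_S$ be the projection of $z$ onto $\R^p\otimes S$. For $0<c<1$,
\[
h(z_S\mid\cF)\ge\omega\,h(z\mid\cF)-\frac{\TC}{c}-\frac{pLc}2,\qquad
\TC:=\sum_{b=1}^Lh(z_b\mid\cF)-h(z\mid\cF).
\]
\end{lemma}

\subsection{Main results}

\begin{theorem}[Constraints of proportional rank]\label{thm:main}
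Let Assumptions~\ref{ass:entries} and~\ref{ass:random} hold, and let $D(U)<\infty$. Then
\begin{equation}\label{eq:main1}
\frac{D(\Pi(\bU))}{nN}\to\cD_\mu(\delta),\qquad
\frac{D(\Pi^\perp(\bU))}{nN}\to\cD_\mu(1-\delta),
\end{equation}
and
\begin{equation}\label{eq:main2}
\frac{\cI(\bM,\bQ)}{nN}\to D(U)-\cD_\mu(\delta)-\cD_\mu(1-\delta).
\end{equation}
The convergence holds in $L^2$ with respect to the constraints. The limit in \eqref{eq:main2} is positive unless $\mu$ is Gaussian.
\end{theorem}

Thus the two ranks enter only through the fraction $\delta$ of unobserved dimensions. The cost is unchanged when $\delta$ is replaced by $1-\delta$, although only one of the two subspaces is a tensor product in general.

\begin{theorem}[Kronecker compressed sensing]\label{thm:sensing}
Let Assumptions~\ref{ass:entries} and~\ref{ass:random} hold, with no further condition on $\mu$. Let the columns of $\mathbf V$ and $\mathbf V'$ be orthonormal bases of $E$ and $E'$. For every $\lambda>0$, in $L^2$,
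\begin{equation}\label{eq:sensing}
\frac1{nN}I\bigl(\bU;\sqrt\lambda\,\mathbf V^*\bU\mathbf V'+Z\bigr)\to
\inf_{0<\tau<1}\Bigl\{I\bigl(U;\sqrt{\lambda\tau}\,U+Z\bigr)+\tfrac12\kl(\delta\|\tau)\Bigr\}.
\end{equation}
\end{theorem}

The right side is the replica formula for a single Haar projection of rate $\delta$ acting on all $nN$ entries. Compressing the two sides separately therefore loses no information to leading order. When $E'=\R^N$, the columns decouple and the problem reduces to a vector model with a rotationally invariant design. The contribution of Theorems~\ref{thm:main} and~\ref{thm:sensing} is the two-sided case.

\begin{theorem}[Delocalized deterministic constraints]\label{thm:low}
Let Assumption~\ref{ass:entries} hold, and let $d\ge1$ be the rank of $\Pi^\perp$. Every pair satisfies
\[
\cI(\bM,\bQ)\le\frac d2\log J .
\]
If a sequence of pairs satisfies $\max_i(\mathbf P_{\bM})_{ii}+\max_j(\mathbf P_{\bQ})_{jj}\to0$, then $\cI(\bM,\bQ)/d\to\frac12\log J$. This includes the case $J=\infty$.
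\end{theorem}

For a rank-one pair, $d=n+N-1$. Every fixed non-Gaussian law therefore produces at least order $n+N$ of mutual information for delocalized rank-one pairs.

\section{Entropy Along Delocalized Subspaces}\label{sec:spread}

\subsection{Sources and restrictions}

The two components in \eqref{eq:split} require dual arguments, which we index by a sign. The sign $+$ uses Fisher information and will compute the entropy of $\Pi(\bU)$. The sign $-$ uses conditional covariance and will compute the entropy of $\Pi^\perp(\bU)$. Fix $\kappa\ge1$. Constants $C$ may depend on $\kappa$, but never on the source or its dimension.

\begin{definition}[Sources]\label{def:source}
A \emph{source} on a Euclidean space $\cH$ is a pair $\sX=(X,\Theta)$ with
\[
X=X^\circ+\kappa^{-1/2}Z^\circ\in\cH,\qquad \Cov X\preceq\kappa\,\Id,
\]
where $Z^\circ$ is standard Gaussian and independent of $(X^\circ,\Theta)$. For $\Gamma\succeq0$ and a subspace $F\subset\cH$, define
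\[
\begin{array}{c|ccc}
\text{sign}&\Phi(\Gamma)&K(\Gamma)&\sX|F\\\hline
+&h(X+\Gamma^{1/2}Z\mid\Theta)&\bJ(X+\Gamma^{1/2}Z\mid\Theta)&(X_F,\Theta)\\
-&-h(X\mid\Theta,\Gamma^{1/2}X+Z)&\E\Cov(X\mid\Theta,\Gamma^{1/2}X+Z)&(X_F,(\Theta,X_{F^\perp}))
\end{array}
\]
Write $\phi_s(\sX)=\Phi(s\,\Id)$ and $K_s=K_s(\sX)=K(s\,\Id)$.
\end{definition}

\emph{Every statement about sources holds for each sign.} The restriction $\sX|F$ is a source on $F$ with the same $\kappa$. A product of independent sources is a source on the direct sum. For such a product and block-diagonal $\Gamma$, the function $\Phi$ is additive and $K$ is block diagonal. For a subspace $E\subset\R^N$, put
\[
\sX[E]:=\sX^N|(\cH\otimes E),
\]
where $\sX^N$ is the product of $N$ independent copies. Restriction is transitive and commutes with products. Hence, up to an isometry,
\begin{equation}\label{eq:commute}
\sX[E][E']=\sX[E\otimes E']=\sX[E'][E].
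\end{equation}

We have
\begin{equation}\label{eq:Kbounds}
\frac{d}{ds}\phi_s=\frac12\tr K_s,\qquad (\kappa+s)^{-1}\Id\preceq K_s\preceq\kappa\,\Id .
\end{equation}
For the sign $+$, the lower bound is the Cram\'er--Rao inequality, and the upper bound holds because the score is a conditional expectation of $\kappa^{1/2}Z^\circ$. For the sign $-$, the lower bound follows by conditioning on $X^\circ$, and the upper bound follows by dropping the conditioning.

For a subspace $P\subset\cH$, define the increment
\[
G_s(P):=\phi_s(\sX|P^\perp)-\phi_s(\sX).
\]

\begin{lemma}[Increment bounds]\label{lem:gain}
Let $d=\dim P$ and $s,\eta\ge0$. Then
\begin{equation}\label{eq:gain}
\Phi(s\,\Id+\eta P)-\Phi(s\,\Id)-\frac d2\log(\kappa+s+\eta)\ \le\ G_s(P)\ \le\ \frac12\log\det(K_s)_P .
\end{equation}
In particular, $|G_s(P)|\le Cd$ for $s\le1$.
\end{lemma}

\begin{proof}
Let $\Gamma=s\,\Id+\eta P$ and $Y=X+\Gamma^{1/2}Z$. The chain rule gives
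\begin{equation}\label{eq:chain}
\phi_s(\sX|P^\perp)-\Phi(\Gamma)=
\begin{cases}
-h(Y_P\mid Y_{P^\perp},\Theta)&\text{for the sign }+,\\
h(X_P\mid\Theta,\Gamma^{1/2}X+Z)&\text{for the sign }-.
\end{cases}
\end{equation}
In the first case, $\Cov Y_P\preceq(\kappa+s+\eta)\Id$. In the second, conditioning also on $X^\circ$ makes $X_P$ Gaussian with covariance $(\kappa+s+\eta)^{-1}\Id$. This proves the lower bound. For the upper bound, take $\eta=0$ and apply Lemma~\ref{lem:standard}(a). The conditional Fisher matrix in the first case and the mean conditional covariance in the second both equal $(K_s)_P$. The last assertion follows from $\eta=0$ and \eqref{eq:Kbounds}.
\end{proof}

\subsection{A reverse Blachman--Stam inequality}

The Blachman--Stam inequality with a Gaussian summand states that $K(\Gamma+\Delta)^{-1}\succeq K(\Gamma)^{-1}+\Delta$. The following lemma nearly reverses it when $\Delta$ is spread over independent blocks.

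\begin{lemma}[Dimension-free reverse inequality]\label{lem:reverse}
Let $\sX$ be a product of independent sources $(X_b,\Theta_b)$. Let $s>0$ and $\Delta\succeq0$, and let $\Delta_{\rm diag}$ be the block-diagonal part of $\Delta$. Then
\[
K(s\,\Id+\Delta)^{-1}\preceq(1+\theta)\,K(s\,\Id+\Delta_{\rm diag})^{-1}+\Delta,\qquad
\theta:=\frac{2\norm{\Delta}\norm{\Delta_{\rm diag}}}{s^2}.
\]
\end{lemma}

\begin{proof}
Put $\Gamma=s\,\Id+\Delta$ and $\zeta=\sqrt s\,Z+\xi$, where $\xi\sim\mathcal N(0,\Delta)$ is independent of all other variables. Let $B=K(s\,\Id+\Delta_{\rm diag})$, with diagonal blocks $B_b$. We first construct vectors $\rho$ and $\psi=(\psi_b)$, where $\psi_b$ is a centered function of $(X_b,\Theta_b,\zeta_b)$, such that
\begin{equation}\label{eq:four}
\E\rho\rho^*=K(\Gamma),\qquad \E\rho\psi^*=B,\qquad \E\psi_b\psi_b^*=B_b,\qquad \E\zeta_b\psi_b^*=\pm\Gamma_{bb}B_b .
\end{equation}

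For the sign $+$, let $Y=X+\zeta$ and take the scores
\[
\rho=\Gamma^{-1}\E[\zeta\mid Y,\Theta],\qquad \psi_b=\Gamma_{bb}^{-1}\E[\zeta_b\mid Y_b,\Theta_b].
\]
The first, third, and fourth identities are immediate. Since $\E[\zeta\mid\zeta_b,X_b,\Theta_b]=\Gamma_{\cdot b}\Gamma_{bb}^{-1}\zeta_b$, we have $\E\rho\psi_b^*=\Gamma^{-1}\E\zeta\psi_b^*=\Gamma^{-1}\Gamma_{\cdot b}B_b$. This is the second identity.

For the sign $-$, let $Y=\Gamma X+\zeta$ and $\widetilde Y_b=\Gamma_{bb}X_b+\zeta_b$, and take the estimation errors
\[
\rho=X-\E[X\mid Y,\Theta],\qquad \psi_b=X_b-\E[X_b\mid\widetilde Y_b,\Theta_b].
\]
The first and third identities are immediate. The fourth follows from $\E\widetilde Y_b\psi_b^*=0$ and $\E X_b\psi_b^*=B_b$. The likelihood of $x$ given $Y$ is proportional to $\exp(x^*Y-\frac12x^*\Gamma x)$. When the other blocks are fixed at their true values $X_{-b}$, it is proportional to $\exp(x_b^*\widetilde Y_b-\frac12x_b^*\Gamma_{bb}x_b)$. Hence $\E[\psi_b\mid Y,\Theta,X_{-b}]=0$, which gives the second identity.

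We now bound $\E\psi\psi^*$ for either sign. Fix a vector $a=(a_b)$ and define
\[
F_b(y)=\E[a_b^*\psi_b\mid\zeta_b=y],\qquad f_b(x)=\E F_b(x+\sqrt s\,Z_b).
\]
Then $\E F_b(\zeta_b)^2\le a_b^*B_ba_b$. Since $\Gamma_{bb}\succeq s\,\Id$, this makes $f_b$ finite and smooth. Given $\xi$, the variables $a_b^*\psi_b$ are independent with means $f_b(\xi_b)$. Therefore
\begin{equation}\label{eq:vardecomp}
\E(a^*\psi)^2\le a^*Ba+\Var\Bigl(\sum_bf_b(\xi_b)\Bigr).
\end{equation}
Differentiation of the Gaussian kernel and \eqref{eq:four} give
\[
\E\nabla f_b(\xi_b)=s^{-1/2}\E[Z_bF_b(\zeta_b)]=\Gamma_{bb}^{-1}\E[\zeta_bF_b(\zeta_b)]=\pm B_ba_b .
\]
Similarly, $\nabla^2f_b(x)=s^{-1}\E[(Z_bZ_b^*-\Id)F_b(x+\sqrt s\,Z_b)]$. Since $\Var(Z_b^*HZ_b)=2\norm H_F^2$ for symmetric $H$, Cauchy--Schwarz implies
\[
\E\norm{\nabla^2f_b(\xi_b)}_F^2\le2s^{-2}\E F_b(\zeta_b)^2\le2s^{-2}a_b^*B_ba_b .
\]
Write $\sum_bf_b(\xi_b)=\pm a^*B\xi+r(\xi)$. Then $\E\nabla r(\xi)=0$, so $r(\xi)$ is uncorrelated with $\xi$ by Gaussian integration by parts. Two applications of the Gaussian Poincar\'e inequality give
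\[
\Var r(\xi)\le\norm\Delta\sum_b\E\norm{\nabla f_b(\xi_b)-\E\nabla f_b(\xi_b)}^2
\le\norm\Delta\sum_b\norm{\Delta_{bb}}\,\E\norm{\nabla^2f_b(\xi_b)}_F^2\le\theta\,a^*Ba .
\]
By \eqref{eq:vardecomp}, $\E\psi\psi^*\preceq\Sigma:=(1+\theta)B+B\Delta B$. The second-moment matrix of $\rho-B\Sigma^{-1}\psi$ is positive semidefinite. Expanding it gives $K(\Gamma)\succeq B\Sigma^{-1}B=((1+\theta)B^{-1}+\Delta)^{-1}$.
\end{proof}

\begin{proposition}[Increments along delocalized subspaces]\label{prop:spread}
Let $\sX$ be a product source. Let $P$ have dimension $d$, and suppose that $\norm{P_{\rm diag}}\le\varepsilon^3\le1$. For $s>0$,
\[
G_s(P)\ge\frac12\log\det(K_{s+\varepsilon})_P-d\,\varepsilon\,(s^{-2}+\kappa+s).
\]
\end{proposition}

\begin{proof}
Let $\eta=1/\varepsilon$ and $B=K_{s+\varepsilon}/(1+2\varepsilon/s^2)$. For $0\le x\le\eta$, we have $\norm{xP_{\rm diag}}\le\varepsilon^2$. Lemma~\ref{lem:reverse} and the monotonicity of $K$ imply $K(s\,\Id+xP)\succeq(B^{-1}+xP)^{-1}$. Thus
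\[
\Phi(s\,\Id+\eta P)-\Phi(s\,\Id)\ge\frac12\int_0^\eta\tr\bigl[P(B^{-1}+xP)^{-1}\bigr]dx
=\frac12\log\det(\Id+\eta B_P)\ge\frac12\log\det(\eta B_P).
\]
Insert this in \eqref{eq:gain} and use $\log(1+x)\le x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $P$ be the range of $\Pi^\perp$. Fix $\sigma>0$, put $Y=\bU+\sqrt{2\sigma}Z$, and let $J_\sigma$ be the Fisher information of one entry of $Y$. Monotonicity and lower semicontinuity of Fisher information give $J_\sigma\uparrow J$ as $\sigma\downarrow0$. By Lemma~\ref{lem:standard}(a),
\[
\cI_\sigma:=I(Y_P;Y_{P^\perp})=h(Y_P)-h(Y_P\mid Y_{P^\perp})\le\frac d2\log\bigl((1+2\sigma)J_\sigma\bigr).
\]
Weak lower semicontinuity of mutual information proves the upper bound.

The diagonal entries of $P$ are at most $(\mathbf P_{\bM})_{ii}+(\mathbf P_{\bQ})_{jj}$. Under the second hypothesis, Proposition~\ref{prop:spread} therefore applies with single entries as blocks and $\varepsilon\to0$. With the sign $+$, the source $\bU+\sqrt\sigma Z$, and $s=\sigma$, it gives
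\[
\liminf\ -d^{-1}h(Y_P\mid Y_{P^\perp})\ge\tfrac12\log J_\sigma .
\]
With the sign $-$ and the source $Y$, equation \eqref{eq:chain} gives $h(Y_P)\ge G_s(P)$. Hence
\[
\liminf d^{-1}h(Y_P)\ge\tfrac12\log\E\Var\bigl(Y_{11}\mid\sqrt s\,Y_{11}+Z\bigr).
\]
The right side tends to $\frac12\log(1+2\sigma)$ as $s\downarrow0$. The added noise has independent components in $P$ and $P^\perp$, so $\cI\ge\cI_\sigma$ by data processing. Thus $\liminf\cI/d\ge\frac12\log J_\sigma$. Let $\sigma\downarrow0$.
\end{proof}

\section{The Scalar Recursion and Parity-Check Products}\label{sec:scalar}

Fix a source $\sS$ on $\R$, and put $g(s)=\phi_s(\sS)$. For $0<\delta<1$, define
\begin{equation}\label{eq:R}
\begin{aligned}
R(\delta)&:=\inf_{x>0}\Bigl\{g(x)-\frac{1-\delta}2\log\frac x{1-\delta}\Bigr\}+\frac\delta2\log\delta\\
&\phantom{:}=\inf_{0<\tau<1}\Bigl\{g\Bigl(\frac{1-\tau}\tau\Bigr)+\frac12\log\tau+\frac12\kl(\delta\|\tau)\Bigr\}.
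\end{aligned}
\end{equation}
By \eqref{eq:Kbounds}, $g(x)\ge g(0)+\frac12\log(1+x/\kappa)$, so $R$ is finite. It is the sum of a continuous function and an infimum of affine functions of $\delta$. Hence it is continuous on $(0,1)$.

\subsection{Solving the recursion}

\begin{lemma}[Scalar recursion]\label{lem:scalar}
Consider a sequence of partitions $1=\delta_0>\dots>\delta_m$ with $\delta_m\to\delta\in(0,1)$ and $\max_jw_j\to0$, where $w_j=\delta_j-\delta_{j+1}$. For each partition, let $u_0=g,u_1,\dots,u_m$ be continuous on $[0,\infty)$, with $u_j'=\delta_jk_j/2$ on $(0,\infty)$. Assume that $k_j$ is continuous and nonincreasing, with $(\kappa+s)^{-1}\le k_j(s)\le\kappa$.
\begin{enumerate}
\item[\textup{(a)}] If $u_{j+1}(s)-u_j(s)\le\frac{w_j}2\log k_j(s)$ for all $j<m$ and $s>0$, then $\limsup u_m(0)\le R(\delta)$.
\item[\textup{(b)}] If $u_{j+1}(s)-u_j(s)\ge\frac{w_j}2\log k_j(s+\varepsilon)-w_j\varepsilon(s^{-2}+\kappa+s)$ for all $j<m$ and $s>0$, where $\varepsilon\to0$, then $\liminf u_m(0)\ge R(\delta)$.
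\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1/2]$. We average over $s\in[\gamma,2\gamma]$, where $0\le u_m(s)-u_m(0)\le\kappa\gamma$. Both parts use the Riemann sum
\[
-\tfrac12\sum_jw_j(1+\log\delta_j)\to\tfrac\delta2\log\delta .
\]

For (a), fix $x>0$, and put $c=x/(1-\delta_m)$ and $s_j=s+c(\delta_j-\delta_m)$. The inequality $\log k\le c\delta_jk-1-\log(c\delta_j)$ and the concavity of $u_j$ give
\[
u_{j+1}(s_{j+1})\le u_j(s_j)-\frac{w_j}2\bigl(1+\log(c\delta_j)\bigr)+cw_j\bigl(u_j'(s_{j+1})-u_j'(s_j)\bigr).
\]
Since $s_j-s_{j+1}=cw_j$ and $0\le u_j'\le\kappa/2$, the average of the last term is at most $\kappa c^2w_j^2/\gamma$. Summation gives
\[
\limsup u_m(0)\le g(x)+\kappa\gamma-\frac{1-\delta}2\log\frac x{1-\delta}+\frac\delta2\log\delta .
\]
Let $\gamma\downarrow0$ and optimize over $x$.

For (b), define backwards
\[
s_m=s,\qquad s_j=s_{j+1}+w_jc_j,\qquad c_j=\frac1{\delta_jk_j(s_{j+1})}.
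\]
Then $\kappa+s_j\le(\delta_j/\delta_{j+1})(\kappa+s_{j+1})$. Hence $\gamma\le s_j\le\bar s:=(\kappa+1)/\delta_m$. Concavity gives $u_j(s_j)\le u_j(s_{j+1})+w_j/2$. With $e_j(y)=\log k_j(y)-\log k_j(y+\varepsilon)\ge0$, we obtain
\[
u_{j+1}(s_{j+1})\ge u_j(s_j)-\frac{w_j}2\bigl(1+\log\delta_j+\log c_j+e_j(s_{j+1})\bigr)-C_{\gamma,\delta}\,w_j\varepsilon .
\]
Because every $k_j$ is nonincreasing, each $s_j-s$ is a nondecreasing function of $s$. Thus $s\mapsto s_{j+1}$ does not decrease distances, and
\[
\int_\gamma^{2\gamma}e_j(s_{j+1})\,ds\le\int_0^{\bar s}e_j(y)\,dy\le\varepsilon\log\bigl(\kappa(\kappa+\bar s+\varepsilon)\bigr).
\]
Put $x=\sum_jw_jc_j=s_0-s$. Then $g(s_0)\ge g(x)$, and Jensen's inequality gives $\sum_jw_j\log c_j\le(1-\delta_m)\log\frac x{1-\delta_m}$. Summing over $j$ and averaging gives $u_m(0)\ge R(\delta_m)-\kappa\gamma-o(1)$. Let $\gamma\downarrow0$.
\end{proof}

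\subsection{Two applications}

Let $T=\{x\in\R^L:\sum_bx_b=0\}$. This hyperplane is a single parity check over the reals.

\begin{proposition}[Parity-check products]\label{prop:parity}
If $L\to\infty$ and $(1-1/L)^m\to\delta\in(0,1)$, then $L^{-m}\phi_0(\sS[T^{\otimes m}])\to R(\delta)$.
\end{proposition}

\begin{proof}
The symmetric group $S_L$ acts absolutely irreducibly on $T$, so $S_L^j$ acts irreducibly on $T^{\otimes j}$. This action comes from permutations of the $L^j$ independent copies of $\sS$. It therefore commutes with the symmetric operator $K_s(\sS[T^{\otimes j}])$. By Schur's lemma, this operator is a scalar $k_j(s)$ times the identity.

Put $u_j(s)=L^{-j}\phi_s(\sS[T^{\otimes j}])$ and $\delta_j=(1-1/L)^j$. Then $u_j'=\delta_jk_j/2$. The source $\sS[T^{\otimes(j+1)}]$ is the restriction of $\sS[T^{\otimes j}]^L$ to the complement of $P=T^{\otimes j}\otimes T^\perp$. This subspace has dimension $w_jL^{j+1}$, and $P_{\rm diag}=\Id/L$. Lemma~\ref{lem:gain} and Proposition~\ref{prop:spread}, with $\varepsilon=L^{-1/3}$, verify both parts of Lemma~\ref{lem:scalar}.
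\end{proof}

\begin{proposition}[Upper bound for random constraints]\label{prop:upper}
Under Assumption~\ref{ass:random},
\[
\limsup\frac1{nN}\E\phi_0(\sS[E\otimes E'])\le R(\delta).
\]
\end{proposition}

\begin{proof}
Realize $E$ and $E'$ as spans of initial segments of independent Haar orthonormal bases. Delete the remaining basis vectors one at a time, first in $\R^n$ and then in $\R^N$. This gives a decreasing chain of tensor products $F_j$ from $\R^n\otimes\R^N$ to $E\otimes E'$. Put
\[
\delta_j=\frac{\dim F_j}{nN},\qquad u_j(s)=\frac{\E\phi_s(\sS[F_j])}{nN},\qquad k_j(s)=\frac{\E\tr K_s(\sS[F_j])}{\dim F_j}.
\]
The deleted subspace $P_j=F_j\cap F_{j+1}^\perp$ is one member of an exchangeable orthogonal decomposition of $F_j$. Hence $\E\tr(K_s(\sS[F_j]))_{P_j}=k_j(s)\dim P_j$. Lemma~\ref{lem:gain} and Jensen's inequality give the hypothesis of Lemma~\ref{lem:scalar}(a), with $w_j\le1/\min(n,N)$.
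\end{proof}

\section{Comparison with Uniform Subspaces}\label{sec:comparison}

For the lower bound, we show that a uniform subspace asymptotically dominates a parity-check product of the same rate. All estimates are uniform in the source, which will contain the other tensor factor.

\subsection{Mixing the blocks}

\begin{lemma}[Mixing increases entropy]\label{lem:mixing}
Fix $L\ge2$ and $\beta_0>0$. Let $\beta_0N\le k\le N$, and split $\R^{LN}$ into $L$ blocks of dimension $N$. Let $E_1,\dots,E_L$ be independent uniform $k$-dimensional subspaces of these blocks. Let $F\subset\R^{LN}$ and $F'\subset E_1\oplus\dots\oplus E_L$ be uniform in their respective spaces, each of dimension $(L-1)k$. For all large $N$, every source $\sX$ on $\cH\otimes\R^{LN}$ with $p=\dim\cH$, and $0\le s\le1$,
\[
\E\phi_s\bigl(\sX|(\cH\otimes F)\bigr)\ge\E\phi_s\bigl(\sX|(\cH\otimes F')\bigr)-C_{L,\beta_0}\,pN^{3/4}\log N .
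\]
\end{lemma}

\begin{proof}
For a list $v$ of linearly independent vectors in $\R^{LN}$, define
\[
\Psi(v)=\phi_s\bigl(\sX|(\cH\otimes\spn(v)^\perp)\bigr)+\frac p2\log\det\Gram(v).
\]

\emph{Step 1: a deterministic inequality.} Let $(v,u_1,\dots,u_L)$ be linearly independent. Write $\partial(\cdot)=\Psi(v,\cdot)-\Psi(v)$, and put
\[
\bar u=L^{-1/2}\sum_bu_b,\qquad \Omega=\sum_b\partial(u_b)-\partial(u_1,\dots,u_L).
\]
We claim that, for $0<c<1$,
\begin{equation}\label{eq:swap}
L\,\partial(\bar u)\ge\partial(u_1,\dots,u_L)-L^2\bigl(\Omega/c+pc\bigr).
\end{equation}
Restrict the source to $\cH\otimes\spn(v)^\perp$ and project each $u_b$ onto $\spn(v)^\perp$. The Gram determinants factor, so we may assume that $v$ is empty. View $X$ as a matrix with $p$ rows.

For the sign $-$, let $z_b=Xu_b$ and $\cF=\sigma(\Theta,\sqrt sX+Z)$. By \eqref{eq:chain} and a linear change of variables,
\[
\partial(u_1,\dots,u_L)=h(z\mid\cF),\qquad \partial(u_b)=h(z_b\mid\cF),\qquad \partial(\bar u)=h(z_{T^\perp}\mid\cF).
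\]
Thus $\Omega=\TC$. Lemma~\ref{lem:ZF} with $S=T^\perp$ and $\omega=1/L$ gives \eqref{eq:swap}.

For the sign $+$, write $X+\sqrt sZ=Y_\perp+\sum_bz_bu_b^*$, where $Y_\perp u_b=0$ for all $b$. Let $\cF=\sigma(\Theta,Y_\perp)$. The component of $X+\sqrt sZ$ in $\cH\otimes u_b^\perp$ is in linear bijection with $(Y_\perp,z_{-b})$. Its component along $u_b$ is $\norm{u_b}z_b$ plus a function of $z_{-b}$. Hence \eqref{eq:chain} gives
\[
\partial(u_1,\dots,u_L)=-h(z\mid\cF),\qquad \partial(u_b)=-h(z_b\mid z_{-b},\cF).
\]
Rotating $(u_b)$ and $(z_b)$ by the same orthogonal $L\times L$ matrix gives
\[
\partial(\bar u)=-h(z_{T^\perp}\mid z_T,\cF)=h(z_T\mid\cF)-h(z\mid\cF).
\]
The chain rule, started at $z_b$, shows that $\Omega\ge I(z_b;z_{-b}\mid\cF)$ for each $b$. Also $\TC\le\sum_bI(z_b;z_{-b}\mid\cF)$, so $\TC\le L\Omega$. Lemma~\ref{lem:ZF} with $S=T$ and $\omega=1-1/L$ gives \eqref{eq:swap}.

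\emph{Step 2: random lists.} From here on, constants may depend on $L$ and $\beta_0$. For $a=(a_0,\dots,a_L)$, let $\Lambda(a)=\E\Psi(v)$, where $v$ consists of independent centered Gaussian vectors. There are $a_0$ standard vectors in $\R^{LN}$, and for each $b\ge1$ there are $a_b$ vectors in block $b$ with covariance $L\,\Id$. The list is almost surely linearly independent if $a_b\le N$ for $b\ge1$ and $\sum_{b\ge0}a_b\le LN$. Let $\ell(q)=\E\log\chi_q^2=\log q+O(1/q)$. Gram--Schmidt orthogonalization, with the block vectors first, gives
\begin{equation}\label{eq:gram}
\E\log\det\Gram(v)=\sum_{b\ge1}\sum_{i=0}^{a_b-1}\bigl(\log L+\ell(N-i)\bigr)+\sum_{i=0}^{a_0-1}\ell\Bigl(LN-\sum_{b\ge1}a_b-i\Bigr).
\end{equation}
Together with Lemma~\ref{lem:gain}, this bounds each first difference of $\Lambda$ by $Cp\log N$.

Let $r=\lceil\sqrt N\rceil$, and let $\bar\Lambda(a)$ be the average of $\Lambda(a+o)$ over $o\in\{0,\dots,r-1\}^{L+1}$. Then $|\bar\Lambda-\Lambda|\le Cpr\log N$. By telescoping, every second difference of $\bar\Lambda$, pure or mixed, has absolute value at most $Cpr^{-1}\log N$.

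\emph{Step 3: interpolation.} Apply \eqref{eq:swap} with a new vector $u_b$ from each block. Then $\bar u$ is standard Gaussian in $\R^{LN}$. Take expectations and average over $o$. The average of $\Omega$ is a signed sum of at most $L^2$ second differences of $\bar\Lambda$. So is the difference between $\bar\Lambda(a+L\mathbf e_0)-\bar\Lambda(a)$ and $L(\bar\Lambda(a+\mathbf e_0)-\bar\Lambda(a))$, where $\mathbf e_b$ are the coordinate vectors. With $c=N^{-1/4}$,
\[
\bar\Lambda(a+L\mathbf e_0)\ge\bar\Lambda(a+\mathbf e_1+\dots+\mathbf e_L)-CpN^{-1/4}\log N .
\]
Applying this $N-k$ times gives
\[
\Lambda\bigl(k+L(N-k),0,\dots,0\bigr)\ge\Lambda(k,N-k,\dots,N-k)-CpN^{3/4}\log N .
\]
Since $k\ge\beta_0N$, all lists used are almost surely linearly independent for large $N$. The orthogonal complements at the two endpoints have the laws of $F$ and $F'$. By \eqref{eq:gram}, their expected log-Gram determinants differ by
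\[
\sum_{q=Lk+1}^{LN}\ell(q)-L\sum_{q=k+1}^N\bigl(\log L+\ell(q)\bigr)=O(1).\qedhere
\]
\end{proof}

\subsection{Extracting parity checks}

Fix $\gamma\in(0,1/2]$, and write $\bar\phi=\gamma^{-1}\int_\gamma^{2\gamma}\phi_s\,ds$.

\begin{lemma}[One parity check]\label{lem:one}
Fix $L\ge16$ and $\beta_0>0$, and let $\beta_0N\le k\le N$. Let $F\subset\R^{LN}$ and $E\subset\R^N$ be uniform of dimensions $(L-1)k$ and $k$. Every source $\sX$ of dimension $p$ satisfies
\[
\E\bar\phi(\sX[F])\ge\E\bar\phi(\sX[T][E])-pN\bigl(C_\gamma L^{-1/3}+o(1)\bigr).
\]
Here $C_\gamma$ depends only on $\kappa$ and $\gamma$. The term $o(1)$ vanishes as $N\to\infty$, uniformly in $\sX$, $p$, and $k$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:mixing} to $\sX^{LN}$ to replace $F$ by $F'$. Condition on $E_1,\dots,E_L$. Then $\sX[F']$ is the restriction of the product of the $\sX[E_b]$ to the complement of $P=\cH\otimes W$, where $W$ is a uniform $k$-dimensional subspace of $\bigoplus_bE_b\cong\R^{Lk}$.

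Realize $W$ as the range of an $Lk\times k$ standard Gaussian matrix $H$ with square blocks $H_b$. The diagonal blocks of its projector are $H_b(H^*H)^{-1}H_b^*$. With probability tending to one, $\norm{H_b}\le(2+o(1))\sqrt k$, and the least singular value of $H$ is at least $(\sqrt L-1-o(1))\sqrt k$ \cite{DS}. Since $4/(\sqrt L-1)^2<8/L$, Proposition~\ref{prop:spread} then applies with $\varepsilon=2L^{-1/3}$. The exceptional event contributes $o(pN)$, by Lemma~\ref{lem:gain} and \eqref{eq:Kbounds}.

The space $\R^{Lk}$ is an orthogonal sum of $L$ subspaces, each distributed as $W$. Fischer's determinant inequality therefore gives $\E_W\log\det K_P\ge L^{-1}\log\det K$ for every fixed $K\succ0$. Apply this to the block-diagonal operator $K_{s+\varepsilon}$ of the product, and average over the $E_b$. For $s\in[\gamma,2\gamma]$, we obtain
\[
\E\phi_s(\sX[F])\ge L\,\E\phi_s(\sX[E])+\tfrac12\E\log\det K_{s+\varepsilon}(\sX[E])-pN\bigl(C_\gamma\varepsilon+o(1)\bigr).
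\]
The upper bound in Lemma~\ref{lem:gain}, applied to $\sX[E]^L$ and $\cH\otimes E\otimes T^\perp$, gives
\[
\phi_s(\sX[E][T])\le L\,\phi_s(\sX[E])+\tfrac12\log\det K_s(\sX[E]).
\]
By \eqref{eq:Kbounds}, $|\log\det K_s(\sX[E])|\le Cpk$ for $s\le2$. The shift by $\varepsilon$ therefore changes its average over $[\gamma,2\gamma]$ by at most $Cpk\varepsilon/\gamma$. Combine the two displays and use \eqref{eq:commute}.
\end{proof}

\begin{theorem}[Dimension-free comparison]\label{thm:compare}
Let $E\subset\R^N$ be uniform with $\dim E/N\to\beta\in(0,1]$, and put $m=\lfloor L\log(1/\beta)\rfloor$. For every $\varsigma>0$, there is $L_0$ with the following property. For each $L\ge L_0$ and all sufficiently large $N$, every source $\sX$, of any dimension $p$, satisfies
\[
\frac{\E\phi_0(\sX[E])}{N}\ge\frac{\phi_0(\sX[T^{\otimes m}])}{L^m}-\varsigma p .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:Kbounds}, replacing $\phi_0$ by $\bar\phi$ changes each side by at most $\kappa\gamma p$. Fix $\gamma$ with $\kappa\gamma\le\varsigma/4$.

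Let $q=\lfloor N/L^m\rfloor$. The subspace $E\cap\R^{L^mq}$ is uniform in $\R^{L^mq}$ and has codimension less than $L^m$ in $E$. The unused copies of $\sX$ are independent of the others and can be discarded. Enlarge or reduce this subspace to a uniform $F\subset\R^{L^mq}$ of dimension $(L-1)^mq$. By Lemma~\ref{lem:gain},
\[
\bigl|\E\bar\phi(\sX[E])-\E\bar\phi(\sX[F])\bigr|\le CpN\bigl(|\beta-(1-1/L)^m|+o(1)\bigr).
\]

Apply Lemma~\ref{lem:one} successively for $j=0,\dots,m-1$. At step $j$, the source is $\sX[T^{\otimes j}]$, of dimension $p(L-1)^j$. The parameters $(N,k)$ of that lemma are $(L^{m-j-1}q,(L-1)^{m-j-1}q)$, and we may take $\beta_0=\beta^2$. Each step loses at most $(pN/L)(C_\gamma L^{-1/3}+o(1))$. After the last step, the remaining uniform subspace is all of $\R^q$. Hence
\[
\E\bar\phi(\sX[F])\ge q\,\bar\phi(\sX[T^{\otimes m}])-pN\log(1/\beta)\bigl(C_\gamma L^{-1/3}+o(1)\bigr).
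\]
Finally, $qL^m/N\to1$ and $|\bar\phi(\sX[T^{\otimes m}])|\le CpL^m$. Since $(1-1/L)^m\to\beta$ as $L\to\infty$, choosing first $L$ and then $N$ large proves the claim.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:assembly}

We combine the two bounds for sources, identify the limits, and then remove the Gaussian summand.

\begin{proposition}[The limit for a scalar source]\label{prop:limit}
Under Assumption~\ref{ass:random}, $(nN)^{-1}\phi_0(\sS[E\otimes E'])\to R(\delta)$ in $L^2$.
\end{proposition}

\begin{proof}
Fix $\varsigma>0$ and a large $L$. Put $m=\lfloor L\log(1/\alpha)\rfloor$ and $m'=\lfloor L\log(1/\beta)\rfloor$. Condition on $E$ and apply Theorem~\ref{thm:compare} to the source $\sS[E]$ and the subspace $E'$. Exchange the factors by \eqref{eq:commute}. Apply the theorem again to the source $\sS[T^{\otimes m'}]$ and the subspace $E$. For large $n$ and $N$,
\[
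\frac{\E\phi_0(\sS[E][E'])}{nN}\ge\frac{\E\phi_0(\sS[T^{\otimes m'}][E])}{nL^{m'}}-\varsigma
\ge\frac{\phi_0(\sS[T^{\otimes(m+m')}])}{L^{m+m'}}-2\varsigma .
\]
By Proposition~\ref{prop:parity}, the last fraction tends to $R(\delta)$ as $L\to\infty$. With Proposition~\ref{prop:upper}, this proves convergence of the mean.

Realize $E$ and $E'$ as orthogonal complements of independent Gaussian vectors. Resample one vector defining $E$. The old and new tensor products have codimension at most $N$ in a common subspace, so $\phi_0$ changes by at most $CN$ by Lemma~\ref{lem:gain}. For $E'$, the bound is $Cn$. The Efron--Stein inequality gives $\Var\phi_0\le C(nN^2+Nn^2)=o(n^2N^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sensing}]
Take the sign $+$ and the scalar source $\sqrt\lambda\,U+Z$, with trivial $\Theta$ and $\kappa=1+\lambda$. Since $h(Z)=0$, the mutual information in \eqref{eq:sensing} is $\phi_0(\sS[E\otimes E'])$. Also,
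\[
g\Bigl(\frac{1-\tau}\tau\Bigr)+\frac12\log\tau=h\bigl(\sqrt{\lambda\tau}\,U+Z\bigr)=I\bigl(U;\sqrt{\lambda\tau}\,U+Z\bigr).
\]
Proposition~\ref{prop:limit} and \eqref{eq:R} give the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The chain rule gives
\begin{equation}\label{eq:three}
nN\,D(U)=D(\Pi(\bU))+D(\Pi^\perp(\bU))+\cI(\bM,\bQ).
\end{equation}
Thus \eqref{eq:main2} follows from \eqref{eq:main1}.

Suppose first that $U$, with trivial $\Theta$, is a source. For the sign $+$,
\[
\phi_0(\sS[E\otimes E'])=-D(\Pi(\bU)),\qquad g\Bigl(\frac{1-\tau}\tau\Bigr)+\frac12\log\tau=-D_\mu(\tau).
\]
Hence $R(\delta)=-\cD_\mu(\delta)$. For the sign $-$, we have $g(x)=D(U)+h(\sqrt x\,U+Z)$, and
\[
\phi_0(\sS[E\otimes E'])=nN\,D(U)-D(\Pi^\perp(\bU)),\qquad g\Bigl(\frac{1-\tau}\tau\Bigr)+\frac12\log\tau=D(U)-D_\mu(1-\tau).
\]
Since $\kl(\delta\|\tau)=\kl(1-\delta\|1-\tau)$, we get $R(\delta)=D(U)-\cD_\mu(1-\delta)$. Proposition~\ref{prop:limit} proves \eqref{eq:main1}.

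For general $\mu$ and $0<\nu<1$, replace $\bU$ by $\sqrt\nu\,\bU+\sqrt{1-\nu}\,Z$. The new entries are sources with $\kappa=1/(1-\nu)$. This channel acts independently on the two components and preserves the standard Gaussian law. By data processing, none of the three terms on the right of \eqref{eq:three} increases. Each therefore changes by at most $nN(D(U)-D_\mu(\nu))$, uniformly in the constraints. The function $D_\mu$ is nondecreasing and lower semicontinuous, so it is left continuous on $(0,1]$. As $\nu\uparrow1$, it follows that $D_\mu(\nu)\to D(U)$, and that $\sup_\tau\{D_\mu(\nu\tau)-\frac12\kl(\delta\|\tau)\}$ increases to $\cD_\mu(\delta)$. The same holds at $1-\delta$. This proves \eqref{eq:main1}.

Finally, let $\mu$ be non-Gaussian and $0<\tau<1$. The entropy power inequality, which is strict for a non-Gaussian summand \cite{Stam,CS}, and the concavity of the logarithm give
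\[
-2D_\mu(\tau)>\log\bigl(\tau e^{-2D(U)}+1-\tau\bigr)\ge-2\delta D(U)-\kl(\delta\|\tau).
\]
The supremum in \eqref{eq:D} is attained, because $D_\mu$ is bounded and continuous on $(0,1)$ while $\kl(\delta\|\tau)$ diverges at both endpoints. Hence $\cD_\mu(\delta)<\delta D(U)$. Adding the same inequality at $1-\delta$ proves positivity.
\end{proof}

\section{Scope}\label{sec:scope}

\subsection{Examples}

\begin{example}[Laplace entries]
The standardized Laplace law has $J=2$. A delocalized rank-one pair has $\cI\sim\frac12(n+N)\log2$, which is half a bit per observed dimension. A pair of coordinate vectors has $\cI=0$. The delocalization hypothesis in Theorem~\ref{thm:low} therefore cannot be removed.
\end{example}

\begin{example}[State evolution with superlinear dependence]
The Pareto law in \cite[Example~8.1]{DK} satisfies the entry hypothesis of the state evolution theorem in that paper. Its density is discontinuous, so $J=\infty$. Thus $\cI/(n+N)\to\infty$ for delocalized rank-one pairs, although AMP has its Gaussian limit. The entropy of this law is finite, so Theorem~\ref{thm:main} also applies.
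\end{example}

\begin{example}[A first-order transition]
Let $U$ be a random sign, and put $\mmse(x)=\E\Var(U\mid\sqrt x\,U+Z)$. Every minimizer in \eqref{eq:sensing} satisfies
\[
\delta=f(\tau):=\tau+\lambda\tau(1-\tau)\mmse(\lambda\tau).
\]
Here $\tau\le f(\tau)<1$ on $[0,1)$. If the minimizer were unique for every $\delta$, it would be continuous in $\delta$ and would tend to $0$ and $1$ at the endpoints. Then $f$ would be increasing. However, as $\lambda\to\infty$, we have $f(1/\lambda)\to\mmse(1)>0$ and $f(\lambda^{-1/2})\to0$. For large $\lambda$, some $\delta$ therefore has two minimizers, and the limit in \eqref{eq:sensing} has a corner there.
\end{example}

\subsection{Extensions and limitations}

\begin{remark}[Tensors and explicit constraints]
The proofs apply to a tensor of any fixed order with an independent uniform subspace in each mode. Theorem~\ref{thm:compare} is used once per mode, and $\delta$ becomes the product of the rates. By Proposition~\ref{prop:parity}, the limits in Theorems~\ref{thm:main} and~\ref{thm:sensing} also hold for the deterministic pair $E=T^{\otimes m}$, $E'=T^{\otimes m'}$ when $L\to\infty$ and $(1-1/L)^{m+m'}\to\delta$.
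\end{remark}

\begin{remark}[Adaptive constraints]
As in \cite[Theorem~2.12]{DK}, the constraints here do not depend on the matrix. The constraints generated by an AMP trajectory do. We do not prove a formula for that case, and we give no convergence rate in Theorem~\ref{thm:main}.
\end{remark}

\appendix

\section{Proof of the Projection Inequality (Section~\ref{sec:toolbox})}\label{app:toolbox}

\begin{proof}[Proof of Lemma~\ref{lem:ZF}]
All entropies are conditional on $\cF$. Let $B=(\Id-cS)^{1/2}$ act on $\R^L$, and let $a_1,\dots,a_L$ be its columns. Then
\[
\norm{a_b}^2=1-c\omega,\qquad \sum_ba_ba_b^*+cS=\Id .
\]
Put $y=(\Id\otimes B^{-1})z$. The component of $y$ along $a_b$ is $z_b/\sqrt{1-c\omega}$, and $y_S=z_S/\sqrt{1-c}$. Since $\dim S=\omega L$, we also have $h(y)=h(z)-\frac{p\omega L}2\log(1-c)$. Lemma~\ref{lem:standard}(c), with weights $1-c\omega$ on $\R^p\otimes\spn(a_b)$ and $c$ on $\R^p\otimes S$, gives
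\[
h(z)\le(1-c\omega)\sum_bh(z_b)+c\,h(z_S)+\frac{pL}2\Bigl[\omega(1-c)\log(1-c)-(1-c\omega)\log(1-c\omega)\Bigr].
\]
Because $-x\le(1-x)\log(1-x)\le-x+x^2$, the bracket is at most $c^2$. Substitute $\sum_bh(z_b)=h(z)+\TC$, use $\TC\ge0$, and divide by $c$.
\end{proof}

\end{document}
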